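\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{Lem}{\underline{Lemma}}
\newtheorem{Prop}{\underline{Proposition}}
\newtheorem{Theorem}{\underline{Theorem}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{The Memory Needed for Efficient Estimation of a Multidimensional
Regression Model using Pruned Multilayer Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-determinant cost function estimates a multilayer perceptron (MLP) with $d$ outputs as well, asymptotically, as if the covariance of the noise were known. To do so it handles a $d\times d$ matrix. We show that this expense can be unavoidable, even for a network with $O(d)$ weights. In our model each output has its own independent inputs and its own regular centered subnetwork. The noise is Gaussian, and its covariance has uniformly random eigenvectors and a spectrum which is well conditioned but not flat. An algorithm reads $n\geq d$ observations $k$ times, in the same order, with $m\geq d$ bits of memory. If $km=o(d^2)$, no algorithm improves asymptotically on ordinary least squares, however large $n$ is, and the same holds for the local power of tests of one shared weight. If $n\gg d^2$ and $m\gg d\log n$, the variance of the log-determinant estimator can be reached if and only if $km/d^2\to\infty$. For large $km/d^2$ the optimal excess risk is then $\exp(-\Theta(km/d^2))+o(1)$.
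\end{abstract}

\paragraph{Keywords} multivariate regression, multilayer perceptrons, asymptotic efficiency, memory lower bounds

\section{Introduction}

We observe $n$ independent pairs $(Y_t,Z_t)$, with $Y_t\in\mathbb R^d$ and $Z_t=(Z_t^1,\dots,Z_t^d)$, which follow the model
\[
Y_t=F_W(Z_t)+\varepsilon_t,\qquad
F_W(Z_t)=\left(f(w_1,Z_t^1),\dots,f(w_d,Z_t^d)\right)^T,
\]
where
\begin{itemize}
\item $f(w,\cdot)$ is an MLP with one output, whose weights $w$ lie in a fixed closed ball $\Theta\subset\mathbb R^p$, and $W=(w_1,\dots,w_d)\in\Theta^d$;
\item the inputs $Z_t^i$ are i.i.d.;
\item the $\varepsilon_t$ are i.i.d.\ ${\cal N}(0,\Gamma)$ and independent of the inputs, and $\Gamma$ is unknown.
\end{itemize}
Thus $F_W$ is a pruned MLP with $dp$ weights. One may think of $d$ sites, each predicted from its own measurements, with errors correlated across sites. This is a non-linear form of the seemingly unrelated regressions of Zellner \cite{Zellner}.

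Write $g=\nabla_wf$ and $J(w)=E\left(g(w,Z^1)g(w,Z^1)^T\right)$. We make three assumptions, which Section 4 checks for $\tanh$ networks without biases.
\begin{itemize}
\item[(A1)] The function $f$ is $C^2$ in $w$ and bounded, as are its first two derivatives in $w$. Moreover $Ef(w,Z^1)=0$ on $\Theta$.
\item[(A2)] The matrix $J(w)$ is invertible on $\Theta$. For some bounded vector function $h$, the map $\psi(w)=E\left(h(Z^1)f(w,Z^1)\right)$ satisfies $\|\psi(w)-\psi(w')\|\geq\|w-w'\|$.
\item[(A3)] For some $\alpha\in(0,1]$ and $C_0$, we have $P\left(|\xi^Tg(w,Z^1)-x|\leq\eta\right)\leq C_0\eta^\alpha$ for all $w$, $x$, $\eta>0$ and unit vectors $\xi$.
\end{itemize}

The covariance is $\Gamma=O\Lambda O^T$. Here $\Lambda$ is diagonal, and $O$ is drawn once from the uniform law on the orthogonal group. Put
\[
\Omega=\Gamma^{-1},\qquad \lambda_A=\frac{\tr\Lambda}{d},\qquad \lambda_H=\frac{d}{\tr\Lambda^{-1}}.
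\]
For fixed $\kappa$ and $\gamma>0$, we assume that the eigenvalues lie in $[1,\kappa]$ and that their arithmetic and harmonic means satisfy $\lambda_A-\lambda_H\geq\gamma$.

A \emph{$(k,m)$-algorithm} reads the observations $k$ times, always in the order $t=1,\dots,n$. Between two observations it keeps a state in $\{0,1\}^m$, starting from a fixed state. The next state is any measurable function of the present state, the current observation, the position in the run and an independent random seed. The output is a function of the final state and the seed. Computing time is not limited, and the algorithm may know $\Lambda$, but not $O$. We put
\[
\rho=\frac{km}{d^2}.
\]

All these assumptions are in force throughout. The letters $c,C$ denote positive constants which depend only on $f$, $\Theta$, the law of the inputs, $\kappa$ and $\gamma$. We always suppose that $n\geq d$, that $m\geq d$, and that $d$ exceeds such a constant.

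\subsection{Efficient estimation}

We measure an estimator by its risk
\begin{equation}\label{risk}
\cR(\hat W)=\sup_{W\in\Theta^d}\frac{n}{dp}\,E\sum_{i=1}^d(\hat w_i-w_i)^TJ(w_i)(\hat w_i-w_i),
\end{equation}
where the expectation includes $O$. A supremum over $O$ would hide the question, because ordinary least squares is already efficient when $\Gamma$ is diagonal.

For fixed $d$, the minimizer of the mean square error (MSE) estimates $w_i$ with limiting covariance $\Gamma_{ii}J(w_i)^{-1}$. Inserted in (\ref{risk}), this gives the value $\lambda_A$. Rynkiewicz \cite{Rynk}, after Gallant \cite{Gallant} and Williams \cite{Williams}, studied the cost function
\[
U_n(W)=\log\det\left(\frac1n\sum_{t=1}^n(Y_t-F_W(Z_t))(Y_t-F_W(Z_t))^T\right).
\]
He showed that its minimizer has the limiting covariance of generalized least squares with the true $\Gamma$. In our model this is $\Omega_{ii}^{-1}J(w_i)^{-1}$. Since $\Omega_{ii}\geq1/\kappa$ has mean $1/\lambda_H$ and variance $O(1/d)$, the corresponding value of (\ref{risk}) is
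\begin{equation}\label{harm}
E\,\Omega_{ii}^{-1}=\lambda_H+O(1/d).
\end{equation}
The gain $\lambda_A/\lambda_H$ can be arbitrarily large if $\kappa$ is large.

The two cost functions differ greatly in the memory they use. Averaged stochastic gradient descent reaches the limiting variance of the MSE estimator with $O(d)$ stored numbers (see Polyak and Juditsky \cite{PJ}), whereas $U_n$ is built on about $d^2$ numbers. One could hope to improve the result of \cite{Rynk} by obtaining the same gain from a sketch of the covariance matrix, a low-rank approximation, or a few more passes. We prove that this is impossible: every $(k,m)$-algorithm satisfies
\begin{equation}\label{lower}
\cR\geq\max\left\{\lambda_A-C\rho\log^2(2+1/\rho),\ \lambda_H+e^{-C(1+\rho)}\right\}-\frac Cn .
\end{equation}
Conversely, if $d$, $n/d^2$ and $m/(d\log n)$ tend to infinity, some $(k,m)$-algorithm satisfies
\begin{equation}\label{upper}
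\cR\leq\lambda_H+(\lambda_A-\lambda_H)e^{-c\rho}+o(1).
\end{equation}
In this regime the optimal risk is therefore $\lambda_A+o(1)$ exactly when $\rho\to0$, and $\lambda_H+o(1)$ exactly when $\rho\to\infty$.

Quadratic memory bounds are known for other statistical problems. Shamir \cite{Shamir} and Dagan and Shamir \cite{DS} obtained them for detecting a correlated pair of coordinates from few observations. For regression with one output, they concern the solution of a square linear system (Dagan, Kur and Shamir \cite{DKS}) or data with little or no noise (Sharan, Sidford and Valiant \cite{SSV}; see also \cite{OpenAI}). Wu, Wang and Deng \cite{WWD} bound the Fisher information of a memory state in Gaussian mean estimation, and Braverman et al.\ \cite{Brav} give general tools for several passes. In our problem a small memory is enough to store the weights and to estimate them at the rate $\sqrt n$. What is lost is the adaptation to a nuisance parameter, and the loss persists for arbitrarily large samples. We know of no earlier bound of this kind for an unknown noise covariance.

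\subsection{Testing the number of parameters}

The cost $U_n$ is also used in \cite{Rynk} to test whether some weights vanish. Consider the simplest case, in which all the subnetworks share the same weights and only one scalar is in question:
\begin{equation}\label{alt}
w_1=\dots=w_d=w^0+\frac{\tau\xi}{\sqrt{nd}},\qquad \xi^TJ(w^0)\xi=1 .
\end{equation}
Here $\xi$ and the interior point $w^0$ of $\Theta$ are fixed, and we test $\tau=0$ against $\tau>0$ at level $\alpha_0\in(0,1)$. Let $\Phi$ be the normal distribution function. By the central limit theorem, the score tests of ordinary and of generalized least squares have powers
\[
\Phi\left(\Phi^{-1}(\alpha_0)+\tau/\sqrt{\lambda_A}\right)+o(1)
\quad\mbox{and}\quad
\Phi\left(\Phi^{-1}(\alpha_0)+\tau/\sqrt{\lambda_H}\right)+o(1).
\]
We show that no test with $km=o(d^2)$ asymptotically exceeds the first value. So the obstacle is present even when there is a single unknown weight.

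Section 2 studies how much of the score can leave a block of observations through the memory. Section 3 deduces the bounds on the risk and on the power. Section 4 applies them to $\tanh$ networks.

\section{The score and the states of the memory}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and product, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Two standard inequalities are used (see Vershynin \cite{Versh}). The first is the Hanson--Wright inequality. Let $X$ have independent centered coordinates of variance one, either Gaussian or bounded by a constant. Then, for symmetric $T$ and $x>0$,
\begin{equation}\label{HW}
P\left(|X^TTX-\tr T|>C(\|T\|_F\sqrt x+\|T\|x)\right)\leq2e^{-x}.
\end{equation}
The second concerns a standard Gaussian $d\times b$ matrix with $b\leq d$. With probability at least $1-2e^{-x^2/2}$, all its singular values $s$ satisfy
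\begin{equation}\label{sing}
|s-\sqrt d|\leq\sqrt b+x .
\end{equation}

\subsection{First derivatives of the likelihood}

Fix $W$, a $(k,m)$-algorithm and the value of its seed. Fix also vectors $\xi_i\in\mathbb R^p$ with $\xi_i^TJ(w_i)\xi_i=1$. Let $X_t\in\mathbb R^d$ have coordinates
\[
X_{ti}=\xi_i^Tg(w_i,Z_t^i).
\]
By (A1) and (A2), these variables are independent, centered, of variance one and bounded by $C$. The derivative of the log-likelihood in the direction $(\xi_1,\dots,\xi_d)$ is $S=\sum_tX_t^T\Omega\varepsilon_t$. We split it as $S=S_0+S_1$, where
\[
S_0=\frac1{\lambda_A}\sum_{t=1}^nX_t^T\varepsilon_t,\qquad
S_1=\sum_{t=1}^nX_t^TM\varepsilon_t,\qquad M=\Omega-\frac I{\lambda_A}.
\]
The term $S_0$ is proportional to the derivative of the MSE. Since $\tr(M\Gamma)=0$, we have
\begin{equation}\label{moments}
ES^2=\frac{nd}{\lambda_H},\qquad ES_0^2=\frac{nd}{\lambda_A},\qquad ES_0S_1=0 .
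\end{equation}

It will be useful to reveal $S_0$ almost exactly. For this, define the integers
\[
\zeta_t=\lfloor d\,X_t^T\varepsilon_t\rfloor\,\mathbf 1\{\|\varepsilon_t\|\leq d\}.
\]
Let $\cF$ be the $\sigma$-field generated by $\Gamma$, the whole noise $\varepsilon=(\varepsilon_t)_{t\leq n}$, the final state and $\sum_t\zeta_t$. By Jensen's inequality, $\|E(S|\cF)\|_2^2$ bounds the Fisher information of the final state in our direction, averaged over $\Gamma$.

\subsection{Blocks of observations}

A \emph{block} is an interval $B\subset\{1,\dots,n\}$ of length at most $d$. Let $X_B$ and $\varepsilon_B$ be the matrices with columns $X_t$ and $\varepsilon_t$, $t\in B$. Let $P_B$ be the orthogonal projector on the span $\cL_B$ of the columns of $\varepsilon_B$.

The \emph{record} $\Pi_B$ consists of the $k$ states in which the algorithm enters $B$, the $k$ states in which it leaves $B$, and $\sum_{t\in B}\zeta_t$. Since $|\zeta_t|\leq Cd^{5/2}$ and $km\geq d$, it takes its values in a fixed set of cardinality at most
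\begin{equation}\label{card}
Cd^4\,2^{2km}\leq e^{Ckm}.
\end{equation}
Put $\mu_B=E(X_B|\Pi_B,\varepsilon_B)$. The first lemma is the rectangle property of communication protocols. Barnes, Han and \"Ozg\"ur \cite{BHO} use this property in a similar way to bound Fisher information.

\begin{Lem}\label{blocks}
Partition $\{1,\dots,n\}$ into blocks, and let ${\cal G}\supset\cF$ be generated by $\Gamma$, $\varepsilon$ and all the records. Given $\cal G$, the matrices $X_B$ are independent, and the law of $X_B$ depends only on $(\Pi_B,\varepsilon_B)$. For square integrable matrices $D_B$ which are functions of $(\Gamma,\varepsilon)$,
\[
\Big\|E\Big(\sum_B\langle X_B,D_B\rangle\,\Big|\,\cF\Big)\Big\|_2^2\leq\sum_BE\langle\mu_B,D_B\rangle^2 .
\]
\end{Lem}
\paragraph{Proof}
Fix $(\Gamma,\varepsilon)$. The inputs $Z_B=(Z_t)_{t\in B}$ of the different blocks remain independent, and they determine the observations. Take possible values $(\pi_B)$ of the records. Let $A_B$ be the set of inputs $Z_B$ which lead from each of the $k$ entry states in $\pi_B$ to the corresponding exit state, and which give the recorded sum. This set depends only on $(\pi_B,\varepsilon_B)$. By induction along the run, the records equal $(\pi_B)$ if and only if $Z_B\in A_B$ for all $B$. Conditioning a product law on a product set gives the first assertion.

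The variables $R_B=\langle X_B,D_B\rangle$ are independent and centered given $(\Gamma,\varepsilon)$. They are also independent given $\cal G$. Their sum $R$ therefore satisfies
\[
\|E(R|{\cal G})\|_2^2=ER^2-E\operatorname{Var}(R|{\cal G})
=\sum_B\left(ER_B^2-E\operatorname{Var}(R_B|{\cal G})\right).
\]
The last sum is $\sum_BE\langle\mu_B,D_B\rangle^2$, and $\cF\subset\cal G$. $\blacksquare$

\subsection{Information carried by one block}

A short record says little about the inner product of two independent vectors. This is the idea behind the lower bound for the Gap-Hamming problem (see Chakrabarti and Regev \cite{CR} and Vidick \cite{Vidick}). For two Gaussian vectors, the next lemma follows from the work of Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS}. We give a direct proof of the form that we need.

\begin{Lem}\label{inner}
Let $X\in\mathbb R^N$ have independent centered coordinates, of variance one and bounded by $C$. Let $G\in\mathbb R^N$ be standard Gaussian and independent of $X$. Suppose that $\Pi$ takes at most $e^s$ values, and that $X$ and $G$ are also independent given $\Pi$. Then $\mu=E(X|\Pi)$ satisfies
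\[
E\langle\mu,G\rangle^2\leq C(1+s).
\]
\end{Lem}
\paragraph{Proof}
Put $A=\Cov(X|\Pi)-I$ and $A'=E(GG^T|\Pi)-I$. The two independence assumptions give
\[
N=E\langle X,G\rangle^2=E\tr\left((A+I)(A'+I)\right)+E\langle\mu,G\rangle^2 .
\]
Since $E\tr A=-E\|\mu\|^2$ and $E\tr A'=0$, we obtain
\begin{equation}\label{ident}
E\langle\mu,G\rangle^2=E\|\mu\|^2-E\tr(AA').
\end{equation}
Fix a value $\pi$ and put $\ell=1-\log P(\Pi=\pi)$. Conditioning on $\Pi=\pi$ multiplies probabilities by at most $e^\ell$. Integrating Hoeffding's inequality for $X$ in the direction of $\mu$ thus gives $\|\mu\|^2\leq C\ell$. Integrating (\ref{HW}) in the same way gives, for every symmetric $T$ with $\|T\|\leq1$,
\begin{equation}\label{dual}
|\tr(TA)|+|\tr(TA')|\leq C\left(\|T\|_F\sqrt\ell+\ell\right).
\end{equation}
The negative parts $A_-$ and $A'_-$ lie between $0$ and $I$. Since $\|A_-\|_F^2=-\tr(A_-A)$, inequality (\ref{dual}) yields $\|A_-\|_F^2\leq C\ell$. Likewise $\|A'_-\|_F^2\leq C\ell$. The matrices $A+A_-$ and $A'+A'_-$ are positive semidefinite, so their product has nonnegative trace. Using (\ref{dual}) again, we get
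\[
-\tr(AA')\leq\tr(A_-A')+\tr(AA'_-)+\tr(A_-A'_-)\leq C\ell .
\]
Finally $E\ell\leq1+s$, and (\ref{ident}) concludes. $\blacksquare$

\medskip
The noise of a block reveals nothing about the orientation of $\Gamma$ orthogonally to $\cL_B$. This lets us apply Lemma \ref{inner} to the score.

\begin{Lem}\label{orth}
Let $B$ have length $b\leq d/4$. Let $D=D(\Gamma,\varepsilon)$ be a $d\times b$ matrix whose columns are orthogonal to $\cL_B$. Suppose that $D(Q\Gamma Q^T,Q\varepsilon)=QD(\Gamma,\varepsilon)$ for every orthogonal $Q$. Then
\[
E\langle\mu_B,D\rangle^2\leq C\,\frac{km}{d}\,E\|D\|^2 .
\]
\end{Lem}
\paragraph{Proof}
We work conditionally on $\varepsilon_B$ and $D^TD$, which we may suppose nonzero. Then $X_B$ keeps its law and is independent of $D$. By Lemma \ref{blocks}, it is also independent of $D$ given $\Pi_B$, with conditional mean $\mu_B$. The joint law of $(\Gamma,\varepsilon)$ is orthogonally invariant, so the conditional law of $D$ is invariant under the orthogonal group of $\cL_B^\perp$. It is therefore the law of $\|D\|VT$, where $T=(D^TD)^{1/2}/\|D\|$ and $V$ is a uniform orthonormal $b$-frame of $\cL_B^\perp$.

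We now couple $D$ with a Gaussian matrix. Let $G',G''$ be independent standard Gaussian $d\times b$ matrices. Realize $V$ by the polar decomposition $(I-P_B)G'=V\Sigma$. The factors are independent, and $E\Sigma=\theta I$ for a scalar $\theta$, by invariance. Since $\|\Sigma\|_F^2\leq\|\Sigma\|\tr\Sigma$, the Cauchy--Schwarz inequality and (\ref{sing}) give
\[
c\,bd\leq(E\|\Sigma\|_F)^2\leq E\|\Sigma\|\;E\tr\Sigma\leq C\sqrt d\,b\,\theta .
\]
Hence $\theta\geq c\sqrt d$. The matrix $G=G'T+G''(I-T^2)^{1/2}$ is standard Gaussian and $E(G|V)=\theta VT$. So, in this coupling, $E(G|D)=\theta D/\|D\|$.

On the original space, draw $G$ from its conditional law given $D$, using fresh randomness. Then $X_B$ and $G$ are independent, both with and without conditioning on $\Pi_B$. By Jensen's inequality, Lemma \ref{inner} and (\ref{card}),
\[
E\langle\mu_B,D\rangle^2\leq\frac{\|D\|^2}{\theta^2}E\langle\mu_B,G\rangle^2\leq C\frac{km}d\|D\|^2 .
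\]
It remains to average over the conditioning. $\blacksquare$

\medskip
The component of $M\varepsilon_B$ inside $\cL_B$ is small when the block is short.

\begin{Lem}\label{par}
If $B$ has length $b\leq d/4$, then $E\|M\varepsilon_B\|^2\leq Cd$ and $E\|P_BM\varepsilon_B\|^2\leq Cb$.
\end{Lem}
\paragraph{Proof}
Given $\Gamma$, write $\varepsilon_B=\Gamma^{1/2}G$ with $G$ standard Gaussian. By (\ref{sing}), $E\|M\varepsilon_B\|^4\leq Cd^2$, which gives the first bound. Next,
\[
\varepsilon_B^TM\varepsilon_B=G^T(I-\Gamma/\lambda_A)G,
\]
and $I-\Gamma/\lambda_A$ has trace zero and norm at most $\kappa$. Apply (\ref{HW}) to $Gv$, for $v$ in a $1/4$-net of the unit sphere of $\mathbb R^b$ with at most $9^b$ points. With probability at least $1-2e^{-x}$, we get
\[
\|\varepsilon_B^TM\varepsilon_B\|\leq C\left(\sqrt{d(b+x)}+b+x\right).
\]
Hence $E\|\varepsilon_B^TM\varepsilon_B\|^2\leq Cdb$. Outside an event of probability at most $2e^{-d/32}$, the singular values of $\varepsilon_B$ are at least $\sqrt d/4$, and then
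\[
\|P_BM\varepsilon_B\|^2=\|(\varepsilon_B^T\varepsilon_B)^{-1/2}\varepsilon_B^TM\varepsilon_B\|^2\leq\frac{16}d\|\varepsilon_B^TM\varepsilon_B\|^2 .
\]
By the Cauchy--Schwarz inequality, the exceptional event contributes at most $Cde^{-d/64}\leq C$. $\blacksquare$

\section{Asymptotic properties}

\subsection{Information kept by the final state}

We first use blocks of all dyadic lengths. Doubling the length doubles the bound of Lemma \ref{par}, but it halves the number of records.

\begin{Prop}\label{small}
With $\delta=C\rho\log^2(2+1/\rho)$, we have
\[
\|E(S_1|\cF)\|_2^2\leq nd\,\delta
\qquad\mbox{and}\qquad
\|E(S|\cF)\|_2^2\leq nd\left(\lambda_A^{-1}+\delta\right).
\]
\end{Prop}
\paragraph{Proof}
Choose the integer $q$ with $d/8<2^q\leq d/4$. For $0\leq j\leq q$, cut $\{1,\dots,n\}$ into consecutive blocks of length $2^j$, the last one possibly shorter. These partitions are nested, and level $j$ has at most $2n/2^j$ blocks. Let $P_t^j$ be the projector $P_B$ of the block of level $j$ containing $t$, and put $P_t^{q+1}=I$. Then $S_1=R_{-1}+R_0+\dots+R_q$, where
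\[
R_{-1}=\sum_tX_t^TP_t^0M\varepsilon_t,\qquad
R_j=\sum_tX_t^T(P_t^{j+1}-P_t^j)M\varepsilon_t\quad(j\geq0).
\]
By Lemma \ref{par} and $\rho\geq1/d$, we have $ER_{-1}^2\leq Cn\leq Cnd\rho$.

For a block $B$ of level $j$, let $D_B$ have columns $(P_t^{j+1}-P_t^j)M\varepsilon_t$, $t\in B$. It satisfies the assumptions of Lemma \ref{orth}. Moreover $E\|D_B\|^2\leq C2^j$. For $j<q$ this is the second bound of Lemma \ref{par}, applied to the block of level $j+1$ which contains $B$. For $j=q$ it is the first bound. Lemmas \ref{blocks} and \ref{orth} now give
\[
\|E(R_j|\cF)\|_2^2\leq\frac{2n}{2^j}\cdot C\frac{km}d\,2^j\leq Cnd\rho .
\]
We also have $ER_j^2=\sum_BE\|D_B\|_F^2\leq Cn2^j$. Therefore
\[
\|E(S_1|\cF)\|_2\leq C\sqrt{nd}\Big(\sqrt\rho+\sum_{j=0}^q\min(\rho,2^j/d)^{1/2}\Big).
\]
The terms with $2^j\leq\rho d$ form a geometric sum bounded by $C\sqrt\rho$. There are at most $C\log(2+1/\rho)$ other terms. This proves the first inequality.

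For the second, put $y_t=X_t^T\varepsilon_t-\zeta_t/d$. These variables are independent given $(\Gamma,\varepsilon)$, and
\[
Ey_t^2\leq d^{-2}+d^{-6}E\|\varepsilon_t\|^8\leq Cd^{-2}.
\]
Up to an $\cF$-measurable term, $\lambda_AS_0$ equals $\sum_t\left(y_t-E(y_t|\Gamma,\varepsilon)\right)$. So $\|S_0-E(S_0|\cF)\|_2\leq C\sqrt n/d$. By (\ref{moments}),
\[
\left|E\left[E(S_0|\cF)E(S_1|\cF)\right]\right|
=\left|E\left[(S_0-E(S_0|\cF))S_1\right]\right|
\leq\frac{C\sqrt n}d\sqrt{nd}\leq Cnd\rho .
\]
We conclude by expanding the square of $E(S_0|\cF)+E(S_1|\cF)$. $\blacksquare$

\medskip
This bound is of no use for large $\rho$. An entropy argument shows that some information is still lost in that case.

\begin{Prop}\label{large}
We have
\[
\|E(S|\cF)\|_2^2\leq nd\left(\lambda_H^{-1}-e^{-C(1+\rho)}\right).
\]
\end{Prop}
\paragraph{Proof}
Use blocks of length $b=\lfloor\beta d\rfloor$, the last one possibly shorter, where $\beta\leq\alpha/6$ is a small constant fixed below. For a block $B$, view $X_B$ and $U=\Omega\varepsilon_B$ as vectors. Let $K_X$ and $K_U$ be their covariance matrices given $(\Pi_B,\varepsilon_B)$. By Lemma \ref{blocks},
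\[
E\langle\mu_B,U\rangle^2=E\langle X_B,U\rangle^2-E\,U^TK_XU\leq\frac{|B|d}{\lambda_H}-E\tr(K_XK_U).
\]
The full blocks cover at least half of the sample. By Lemma \ref{blocks} again, it is enough to show that a full block satisfies
\begin{equation}\label{goal}
E\tr(K_XK_U)\geq Ne^{-C(1+\rho)},\qquad N=bd .
\end{equation}
Number its observations $1,\dots,b$. Let $0<\eta\leq1$, let $G$ be an independent standard Gaussian $d\times b$ matrix, and write $\cH$ for differential entropy. By (A3), each coordinate of $X_B+\eta G$ has a density bounded by $C\eta^{\alpha-1}$. So
\begin{equation}\label{entX}
\cH(X_B+\eta G\,|\,\varepsilon_B)\geq N\left((1-\alpha)\log\eta-C\right).
\end{equation}

We need a similar bound for $U$. Put $u_t=\Omega\varepsilon_t$. Let $\cL^t$ be the span of $\varepsilon_1,\dots,\varepsilon_b,u_1,\dots,u_{t-1}$, and let $r_t$ be the distance from $u_t$ to $\cL^t$. Let $Q$ project on the orthogonal complement of the same vectors with $\varepsilon_t$ left out. Then
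\[
r_t^2=\|Qu_t\|^2-\frac{(\varepsilon_t^TQu_t)^2}{\|Q\varepsilon_t\|^2}.
\]
Given $\Gamma$ and $(\varepsilon_s)_{s\neq t}$, the projector $Q$ is fixed and has rank at least $d-2b$. The Gaussian quadratic forms $\|Qu_t\|^2/d$, $\varepsilon_t^TQu_t/d$ and $\|Q\varepsilon_t\|^2/d$ then have variances at most $C/d$. Their means are within $2\kappa\beta$ of $1/\lambda_H$, $1$ and $\lambda_A$ respectively. Now $1/\lambda_H-1/\lambda_A\geq\gamma/\kappa^2$. So, for a small enough constant $\beta$, Chebyshev's inequality gives
\begin{equation}\label{radius}
P(r_t<c\sqrt d)\leq C/d .
\end{equation}

Condition instead on $\varepsilon_B$, on $u_1,\dots,u_{t-1}$, on $r_t$ and on the projection of $u_t$ on $\cL^t$. By orthogonal invariance, $u_t$ is uniform on a sphere of radius $r_t$ and dimension $\nu\geq d-2b$. Any ball of radius $x$ has probability at most $(2x/r_t)^\nu$ for this law. If $r_t\geq c\sqrt d$, the conditional density of $u_t+\eta G_t$ at a point $y$ is thus at most
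\[
\eta^{-d}E\,e^{-\|y-u_t\|^2/(2\eta^2)}
\leq\eta^{-d}\int_0^\infty e^{-x}\left(\frac{2\eta\sqrt{2x}}{r_t}\right)^\nu dx
\leq C^d\eta^{-2b}.
\]
In all cases it is at most $\eta^{-d}$. Conditioning decreases entropy, so the chain rule and (\ref{radius}) give, for large $d$,
\begin{equation}\label{entU}
\cH(U+\eta G\,|\,\varepsilon_B)\geq b\left((2b+C)\log\eta-Cd\right)\geq N\left(\frac\alpha2\log\eta-C\right).
\end{equation}

By (\ref{card}), conditioning on $\Pi_B$ lowers the entropies in (\ref{entX}) and (\ref{entU}) by at most $Ckm\leq C\rho N$. The Gaussian law maximizes entropy for a given covariance. Adding the two bounds, we find
\[
\frac1NE\log\det\left[(K_X+\eta^2I)(K_U+\eta^2I)\right]\geq(2-\alpha)\log\eta-C_1(1+\rho)
\]
for a constant $C_1$ which does not depend on $\eta$. The matrix in brackets has positive eigenvalues. Also $E\tr K_X\leq N$ and $E\tr K_U\leq N$. The inequality of arithmetic and geometric means and Jensen's inequality yield
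\[
\frac1NE\tr(K_XK_U)+3\eta^2\geq\eta^{2-\alpha}e^{-C_1(1+\rho)}.
\]
Choose $\eta^\alpha=e^{-C_1(1+\rho)}/4$. The right side is then $4\eta^2$, which proves (\ref{goal}). $\blacksquare$

\subsection{Lower bound for the risk}

\begin{Theorem}\label{thlower}
Under the assumptions of Section 1, for all $n\geq d$, $m\geq d$ and $k\geq1$, every estimator computed by a $(k,m)$-algorithm satisfies both
\[
\cR\geq\lambda_A-C\rho\log^2(2+1/\rho)-\frac Cn
\qquad\mbox{and}\qquad
\cR\geq\lambda_H+e^{-C(1+\rho)}-\frac Cn .
\]
\end{Theorem}
\paragraph{Proof}
We use the argument of van Trees (see Gill and Levit \cite{GL}). Draw the $w_i$ independently from a fixed smooth density $\omega$, with finite Fisher information and with compact support in the interior of $\Theta$. It suffices to bound the resulting Bayes risk $\bar\cR$ for each value of the seed.

Let $\sigma_i$ be the gradient in $w_i$ of the log-probability of the final state, given $(W,\Gamma)$. By (A1) we may differentiate under the integral. So, for fixed $W$, the variable $\sum_i\xi_i^T\sigma_i$ is the conditional mean of $S$ given $\Gamma$ and the final state. Its second moment is at most $nd\iota$, where $nd\iota$ denotes the bound on $\|E(S|\cF)\|_2^2$ in either proposition. Take for $\xi_i$ the $l$-th column of $J(w_i)^{-1/2}$, multiplied by a sign. Averaging over all choices of the $d$ signs and summing over $l$, we get
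\[
E\sum_i\sigma_i^TJ(w_i)^{-1}\sigma_i\leq ndp\,\iota .
\]
Integration by parts gives
\[
E\sum_i(\hat w_i-w_i)^T\left(\sigma_i+\nabla\log\omega(w_i)\right)=dp .
\]
Since $E(\sigma_i|W)=0$, the Cauchy--Schwarz inequality yields
\[
(dp)^2\leq\frac{dp}n\,\bar\cR\,(ndp\,\iota+Cd).
\]
Thus $\bar\cR\geq(\iota+C/n)^{-1}$. Both claims follow from the tangent inequality $1/x\geq\lambda-\lambda^2(x-1/\lambda)$, with $\lambda=\lambda_A$ and $\lambda=\lambda_H$. $\blacksquare$

\subsection{An estimator with limited memory}

The converse rests on a classical fact: generalized least squares corrects each residual by its regression on the other residuals. We learn these regressions a few at a time and store them coarsely.

\begin{Theorem}\label{thupper}
Under the assumptions of Section 1, suppose that $d$, $n/d^2$ and $m/(d\log n)$ tend to infinity. Then for any $k=k(d)\geq1$ there are $(k,m)$-algorithms with
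\[
\cR\leq\lambda_H+(\lambda_A-\lambda_H)e^{-c\rho}+o(1).
\]
Consequently, the infimum of $\cR$ over all $(k,m)$-algorithms is $\lambda_A+o(1)$ if and only if $\rho\to0$. It is $\lambda_H+o(1)$ if and only if $\rho\to\infty$.
\end{Theorem}
\paragraph{Proof}
Put $n_1=\lceil\sqrt n\rceil$ and $n_0=dn_1$, so that $d/n_1\to0$ and $n_0/n\to0$. Cut the sample into three segments of lengths $n_0$, $n_0$ and $n_2=n-2n_0$. We first describe the estimator with exact real numbers.

\emph{First segment.} Let $\tilde w_i$ minimize $\|\psi(w)-n_0^{-1}\sum_th(Z_t^i)Y_t^i\|$ over $\Theta$. By (A2), $E\|\tilde w_i-w_i\|^4\leq C/n_0^2$. Given $\Gamma$ and this segment, the later residuals $e_t=Y_t-F_{\tilde W}(Z_t)$ are i.i.d.\ and centered. Their covariance is $\tilde\Gamma=\Gamma+\Delta$, where $\Delta$ is diagonal, nonnegative and bounded, and $E\tr\Delta\leq Cd/n_0\to0$.

\emph{Second segment.} Fix $i$. Let $v^*$ minimize $v^T\tilde\Gamma v$ among the vectors whose $i$-th coordinate is $1$. Then $\|v^*\|^2\leq\tilde\Gamma_{ii}\leq r_0^2$ for a constant $r_0$. Every such vector $v$ satisfies $(v-v^*)^T\tilde\Gamma v^*=0$. Comparing $v^*$ with the minimizer for $\Gamma$, whose value is $\Omega_{ii}^{-1}$, we get
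\begin{equation}\label{quad}
v^T\tilde\Gamma v\leq\Omega_{ii}^{-1}+C\tr\Delta+C\|v-v^*\|^2 .
\end{equation}
Let ${\cal K}$ be the set of these vectors with norm at most $r_0$. Using $n_1$ residuals of the segment, numbered from $1$, run the projected stochastic gradient recursion
\[
v^{s+1}=\operatorname{proj}_{\cal K}\left(v^s-s^{-1}e_se_s^Tv^s\right),\qquad v^1\in{\cal K}.
\]
On $\cal K$ we have $E\|e_se_s^Tv\|^2\leq Cd$ and $(v-v^*)^T\tilde\Gamma v\geq\|v-v^*\|^2$. So $x_s=E\|v^s-v^*\|^2$ satisfies
\[
x_{s+1}\leq(1-2/s)x_s+Cd/s^2,
\]
and $x_s\leq Cd/s$ by induction. For any real $\ell\geq1$, the set $\cal K$ has a net of radius $C2^{-\ell}$ with at most $2^{\ell d}$ points. Let $v_i$ be the point of this net nearest to the last iterate. By (\ref{harm}) and (\ref{quad}),
\begin{equation}\label{treated}
E\,v_i^T\tilde\Gamma v_i\leq\lambda_H+C_24^{-\ell}+o(1)
\end{equation}
for a constant $C_2$. We then say that output $i$ is \emph{treated}. For an untreated output we take for $v_i$ the $i$-th basis vector, and $E\,v_i^T\tilde\Gamma v_i=\lambda_A+o(1)$.

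\emph{Third segment.} Put
\[
\hat w_i=\tilde w_i+J(\tilde w_i)^{-1}\frac1{n_2}\sum_tg(\tilde w_i,Z_t^i)\,v_i^Te_t .
\]
Condition on $\Gamma$ and the first two segments. Then $v_i^Te_t$ is the sum of $f(w_i,Z_t^i)-f(\tilde w_i,Z_t^i)$ and a centered variable which is independent of $Z_t^i$ and has variance at most $v_i^T\tilde\Gamma v_i$. By Taylor's formula, the conditional bias of $\hat w_i$ is $O(\|\tilde w_i-w_i\|^2)$. Its conditional covariance is at most
\[
n_2^{-1}\left(v_i^T\tilde\Gamma v_i+C\|\tilde w_i-w_i\|^2\right)J(\tilde w_i)^{-1}.
\]
Since $J$ is Lipschitz and $n/n_0^2\to0$, we obtain, uniformly in $i$ and $W$,
\begin{equation}\label{each}
\frac np\,E(\hat w_i-w_i)^TJ(w_i)(\hat w_i-w_i)\leq E\,v_i^T\tilde\Gamma v_i+o(1).
\end{equation}

\emph{Memory.} In each pass we treat $r=\lfloor m/(2\ell d)\rfloor$ new outputs, or all those that remain. Their recursions are run one after the other on the second segment, which is long enough for $d$ of them. Their vectors $v_i$ occupy at most $m/2+1$ bits, and are erased at the end of the pass. Outputs that will never be treated are estimated in the first pass.

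Apart from the $v_i$, we store $O(d)$ real numbers. We clip them at $\pm n^{10}$ and keep them with precision $n^{-10}$, rounding $\tilde w_i$ inside $\Theta$. This takes $O(d\log n)=o(m)$ bits. It changes each running sum, and each step of the recursion for $x_s$, by $O(n^{-9})$. Clipping can occur only if some noise coordinate exceeds $n$ in absolute value, which has probability at most $2nd\,e^{-cn^2}$. So (\ref{treated}) and (\ref{each}) remain valid.

\emph{Choice of $\ell$.} Fix a constant $\ell_0\geq1$ such that $C_24^{-\ell}\leq\gamma2^{-\ell}$ for $\ell\geq\ell_0$. In both cases below $r\geq m/(4\ell d)$ for large $d$, so the proportion of treated outputs is at least $\min(1,\rho/(4\ell))$. If $\rho\leq4\ell_0$, take $\ell=\ell_0$. Then
\[
\cR\leq\lambda_H+(\lambda_A-\lambda_H)\left(1-\frac\rho{8\ell_0}\right)+o(1).
\]
If $\rho>4\ell_0$, take $\ell=\min(\rho,m/d)/4$. All outputs are treated and, since $m/d\to\infty$,
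\[
\cR\leq\lambda_H+\gamma2^{-\rho/4}+o(1).
\]
This proves the bound. The two equivalences follow from it and from Theorem \ref{thlower}, applied along subsequences. $\blacksquare$

\subsection{Asymptotic power of tests}

\begin{Theorem}\label{thtest}
Under the assumptions of Section 1, let $d\to\infty$ with $n\geq d$, $m\geq d$ and $km=o(d^2)$. Consider tests computed by $(k,m)$-algorithms. Let $\pi_d(\tau)$ be their rejection probability under (\ref{alt}), averaged over $\Gamma$. If $\limsup\pi_d(0)\leq\alpha_0$, then for every fixed $\tau>0$,
\[
\pi_d(\tau)\leq\Phi\left(\Phi^{-1}(\alpha_0)+\tau/\sqrt{\lambda_A}\right)+o(1).
\]
\end{Theorem}
\paragraph{Proof}
All remainders below are uniform for $\tau$ in a bounded interval. Let $\chi$ be the indicator of rejection. Define $S$ at the weights (\ref{alt}), with every $\xi_i$ equal to the appropriate positive multiple of $\xi$. This multiple is $1+o(1)$, so
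\[
\pi_d'(\tau)=\frac{E\,\chi S}{\sqrt{nd}}+o(1).
\]
For each seed, $\chi$ is $\cF$-measurable. Proposition \ref{small} therefore gives $|E\,\chi S_1|\leq\sqrt{nd\delta}=o(\sqrt{nd})$.

Given $\Gamma$, the variables $X_t^T\varepsilon_t/\sqrt{d\lambda_A}$ are i.i.d.\ and centered, with variance one and bounded fourth moment. By Lyapunov's theorem, $S_0\sqrt{\lambda_A/(nd)}$ converges in law to a standard Gaussian variable $G$. Its second moment is one, so it can be coupled with $G$ at $L^1$ distance $o(1)$. Among events of probability $x$, the integral of $G$ is largest on an upper tail, where it equals $\Phi'(\Phi^{-1}(x))$. Hence
\[
\pi_d'(\tau)\leq\lambda_A^{-1/2}\,\Phi'\left(\Phi^{-1}(\pi_d(\tau))\right)+o(1).
\]
The function $\Phi(\Phi^{-1}(\alpha_0)+\tau/\sqrt{\lambda_A})$ solves the corresponding differential equation. It stays in a compact subset of $(0,1)$, and $\Phi'\circ\Phi^{-1}$ is locally Lipschitz on $(0,1)$. Gronwall's lemma concludes. $\blacksquare$

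\section{An example}

\subsection{The model}

Let $Z^1$ be uniform on $[-1,1]^L$, and let each subnetwork be
\[
f(w,z)=\sum_{j=1}^Ha_j\tanh(b_j^Tz),\qquad w=(a_j,b_j)_{j\leq H}.
\]
Choose $w^*$ with $J(w^*)$ invertible. This is the regularity assumed in \cite{Rynk}; see Fukumizu \cite{Fuku} for its link with the absence of redundant units. Let $\Theta$ be a small ball around $w^*$.

Assumption (A1) holds because $f$ is smooth, and odd in $z$. For (A2), take $h=2J(w^*)^{-1}g(w^*,\cdot)$. The derivative of $\psi$ at $w^*$ is then $2I$. On a small ball it stays within distance $1$ of $2I$, and $J$ stays invertible.

For (A3), the function $z\mapsto\xi^Tg(w,z)$ is analytic, odd and not identically zero, so it is not constant. At each $(\xi,w,z)$, one of its directional derivatives, of some order $j\geq1$, is therefore nonzero. This derivative is bounded away from zero in a neighborhood. Now, if $|u^{(j)}|\geq c$ on an interval, the subset of that interval where $|u|\leq\eta$ has length at most $C_j(\eta/c)^{1/j}$ (see Carbery, Christ and Wright \cite{CCW}). Apply this to $\xi^Tg(w,\cdot)-x$ along lines in the chosen direction. Fubini's theorem and a finite cover of the compact set of triples $(\xi,w,z)$ give (A3).

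\subsection{The results}

Let half of the eigenvalues equal $1$ and half equal $\kappa$. Then
\[
\frac{\lambda_A}{\lambda_H}=\frac{(1+\kappa)^2}{4\kappa}.
\]
The noise simulated in \cite{Rynk} has eigenvalues $1$ and $9$. With these two values, $\lambda_A=5$ and $\lambda_H=1.8$. Take for instance $n=d^3$ and let $d\to\infty$. By Theorem \ref{thupper}, one pass with $d^2\log d$ bits reaches the limiting risk $1.8$. With $d^{3/2}$ bits and $d^{1/3}$ passes, the best limiting risk is exactly $5$, although this memory is far larger than the network itself.

\section{Conclusion}

The cost function $U_n$ removes the need to know the covariance of the noise. For pruned MLPs with separate inputs, we have shown that its quadratic expense cannot be removed as well. When the number of passes times the memory is $o(d^2)$, the whole gain over least squares is lost, in estimation and in testing. For $n\gg d^2$ and $m\gg d\log n$, the order $d^2$ is the exact threshold for estimation.

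Some questions remain. For small $\rho$, the gains allowed by (\ref{lower}) and achieved in (\ref{upper}) differ by a factor of order $\log^2(1/\rho)$. For large $\rho$, the constants in the two exponents differ. Lemma \ref{blocks} needs the same order in every pass, so reshuffling the data between passes is not covered. Finally, we claim nothing for a fully connected MLP with few hidden units. There the score of the hidden weights involves $\Gamma$ only through the product of $\Gamma^{-1}$ with the output layer, an array no larger than the network.

\end{document}
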